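\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,tabularx}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\qo}{q_{\mathrm{o}}}
\newcommand{\step}[1]{\par\smallskip{\bf Step #1:}}

\begin{document}
\title{Information Source Detection on the Grid: Infection Eccentricity Is All That a Late Snapshot Reveals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what a late snapshot of a slotted-time Susceptible-Infected-Recovered (SIR) epidemic on the square grid reveals about its source. The recovery probability is any $p<1$. The infection probability $q$ is any value above the epidemic threshold, other than the critical probability $\qo\approx0.6447$ of oriented percolation. For $q<\qo$, we prove that the epidemic forgets its origin. The snapshots produced by any two sources merge in total variation, so the probability that any estimator comes within a fixed distance of the source tends to zero. For $q>\qo$, the epidemic remembers four integers and nothing else. These integers encode the infection eccentricity introduced by Zhu and Ying, which is therefore an asymptotically sufficient statistic, even when the number of sources and their starting times are unknown. It follows that a Jordan infection center has bounded error exactly when some estimator does. We also obtain a formula for the best limiting probability of locating the source within any given distance. The main step is to identify the tail $\sigma$-field of the epidemic, using a coupling in which a delayed epidemic catches up with another one at an arbitrarily small cost in relative entropy.
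\end{abstract}

\section{Introduction}
A rumor, a computer virus or a disease is usually noticed long after it has started to spread. The observer then knows which nodes are currently infected, and would like to know where the spreading began.

Zhu and Ying \cite{ZY} studied this question in the slotted-time SIR model, with recovered nodes indistinguishable from susceptible ones. Since the likelihood is hard to compute, they looked for the single most probable history. On trees this led them to the \emph{infection eccentricity} of a node, which is its largest distance to an infected node, and to its minimizers, the \emph{Jordan infection centers}. On a regular tree where each node has $g>2$ children and the infection probability $q$ exceeds $1/g$, they showed that these centers stay within a bounded distance of the source with high probability, however late the snapshot is taken.

Their work raises two questions. Does a bounded error remain possible in a network with short cycles and slow growth, where the independent branches of a tree are not available? And how much is lost by reducing a snapshot to its infection eccentricity? In their experiments on small trees, the Jordan infection center did almost as well as the maximum likelihood estimator (MLE), although it ignores nearly all of the data.

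We answer both questions on the square grid $\Z^2$, the basic model of a spatial network. The answers concern all estimators, with no limit on computation.

\subsection{Main Results}
Let $p<1$ be the recovery probability, $q_c(p)\le 1/2$ the epidemic threshold, and $\qo>1/2$ the critical probability of oriented bond percolation. We assume $q_c(p)<q<1$ and $q\ne\qo$.

\begin{itemize}
\item \emph{Infection eccentricity is asymptotically sufficient} (Theorem~\ref{thm:tail}). For $q>\qo$, the front of a surviving epidemic eventually trails the maximum possible speed by a constant lag in each of the four diagonal directions. Survival and these four lags generate the tail $\sigma$-field of the snapshots. For $q<\qo$, survival alone generates it. Hence, for any prior on the sources and their starting times, the posterior given the snapshot and the posterior given only its infection eccentricity agree in the limit.

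\item \emph{Source detection has a sharp threshold at $\qo$} (Theorem~\ref{thm:perf}). Above $\qo$, every Jordan infection center is within a bounded distance of the source, uniformly in time. Below $\qo$, no estimator comes within a fixed distance with non-vanishing probability, even if $p$, $q$ and the age of the epidemic are known. The threshold does not depend on $p$, and it is strictly above the epidemic threshold.

\item \emph{The optimal detection probability has an exact limit} (Theorem~\ref{thm:perf}). For every error radius, we express this limit through the law of the four lags and give an estimator that attains it. At radius zero, it is the limiting detection rate of the MLE.
\end{itemize}

The guarantee for the Jordan infection center is the easy part. The work lies in showing that the rest of the random front, including its microscopic details, carries no information. Our proofs do not cover $q=\qo$ or $q=q_c(p)$.

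\subsection{Related Work}
Shah and Zaman \cite{SZ} began the rigorous study of source detection. Bounded confidence sets on regular trees are given in \cite{KL}, and the Jordan center on trees is studied further in \cite{LTL,PKS}. Results on networks with cycles include guarantees on Erd\H{o}s--R\'enyi graphs \cite{ZY2}, valid confidence sets on general graphs \cite{DLX}, and detection on lattices from a noisy time series \cite{SP}. Closest in spirit is the work of Goenka, Keevash and Przyby{\l}owski \cite{GKP}. They use coupling to show that the start of a recurrent random walk cannot be found from its trace. We know of no published result that identifies the information in an epidemic snapshot on a lattice.

We view the epidemic as first-passage percolation, following Cox and Durrett \cite{CD}, and borrow several ideas from that subject.
\begin{itemize}
\item Durrett and Liggett \cite{DL} found that oriented percolation creates flat edges in the limit shape. Marchand \cite{Mar} located their endpoints, and Zhang \cite{Zha} showed that fluctuations are bounded in the flat directions. Lemma~\ref{lem:lag} is a version of this phenomenon. Auffinger and Damron \cite{AD} proved differentiability at the ends of the flat edges for independent undirected weights. Lemma~\ref{lem:tangent} is the counterpart for SIR weights, which are directed, dependent and possibly infinite.

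\item Spreading a small perturbation over many scales is the Mermin--Wagner method. Related arguments give lower bounds on planar fluctuations \cite{NP,DEP}, and Amir, Elboim and Kozma \cite{AEK} accelerate edges adaptively in the two-type Richardson model. Fluctuation bounds alone cannot exclude all estimators. Lemma~\ref{lem:couple} makes two epidemics exactly equal outside a finite set.

\item Lemma~\ref{lem:surgery} is a modification argument in the tradition of van den Berg and Kesten \cite{BK}. Lemma~\ref{lem:shape} follows the method of \cite{CD}, and the restart argument in Lemma~\ref{lem:tangent} is that of Kuczek \cite{Kuc}.
\end{itemize}

\section{Problem Formulation}

\subsection{The SIR Model on the Grid}
The network is $\Z^2$ with nearest-neighbor edges. Write $|x|$ for the $\ell^1$ norm, $|x|_\infty$ for the maximum norm, and $B_n=\{x:|x|\le n\}$. Positive constants $c,C$ may change from line to line.

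In every slot after its own infection, a node transmits to each neighbor with probability $q$ and then recovers for good with probability $p$. Equivalently, take independent geometric variables on $\{1,2,\dots\}$: a period $R_x$ with parameter $p$ for each node, and a delay $G_{xy}$ with parameter $q$ for each directed edge. When $p=0$, put $R_x=\infty$. The \emph{weight} of an edge is
\[
\omega(x,y)=\begin{cases}G_{xy},&G_{xy}\le R_x,\\ \infty,&\text{otherwise.}\end{cases}
\]
An edge is \emph{open} if its weight is finite. An open edge is \emph{fast} if its weight is $1$, and \emph{slow} otherwise. Directed edges are fast independently with probability $q$. The variables $\xi_x=(R_x,\omega(x,\cdot))$ are i.i.d., and $\xi=(\xi_x)$ is the \emph{environment}.

All paths are directed. Let $T(z,x)$ be the least weight of a path from $z$ to $x$. An open path attaining it is a \emph{geodesic}. A \emph{seeding} is a map $a:\Z^2\to\{0,1,\dots,\infty\}$ that is finite on a finite nonempty set of \emph{seeds}. Seed $z$ is exposed from outside at time $a(z)$. The infection times and the snapshot at time $t$ are
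\begin{align*}
T_a(x)&=\min_z\{a(z)+T(z,x)\},\\
\I_t&=\{x:T_a(x)\le t<T_a(x)+R_x\}.
\end{align*}
An open path from a seed that attains $T_a(x)$ is an \emph{$a$-geodesic}. The epidemic \emph{survives} if it infects infinitely many nodes. Let $q_c(p)$ be the infimum of the $q$ for which this has positive probability. Throughout,
\begin{equation}\label{eq:range}
0\le p<1,\qquad q_c(p)<q<1,\qquad q\ne\qo .
\end{equation}

\subsection{Information Source Detection}
Let $\Pr_v$ be the law of the epidemic started by the single node $v$ at time $0$. The best probability of locating the source within distance $r$ is
\[
\delta_r(t)=\sup_{\hat v}\ \inf_{v\in\Z^2}\ {\Pr}_v\big(|\hat v(\I_t)-v|\le r\ \big|\ \I_t\neq\emptyset\big).
\]
The estimator $\hat v$ may be randomized and may depend on $p$, $q$, $t$ and $r$.

\subsection{Infection Eccentricity and the Signature}
The infection eccentricity is $\tilde e_t(v)=\max_{x\in\I_t}|x-v|$. For $\sigma\in\{-1,1\}^2$, define the \emph{lag}
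\[
\Lambda_\sigma(t)=t-\max_{x\in\I_t}\sigma\cdot x .
\]
Since $|y|=\max_\sigma\sigma\cdot y$, we have
\begin{equation}\label{eq:ecc}
\tilde e_t(v)=\max_\sigma\{t-\Lambda_\sigma(t)-\sigma\cdot v\}.
\end{equation}
Taking $v=-k\sigma$ with $k$ large recovers $\Lambda_\sigma(t)$. So, at a given time, the function $\tilde e_t$ and the four lags determine each other.

The \emph{signature} $\Lambda(t)$ of the snapshot is the symbol $\emptyset$ if $\I_t$ is empty. Otherwise it is the symbol $*$ when $q<\qo$, and the vector of four lags when $q>\qo$. It is almost surely constant for large $t$ (see Lemma~\ref{lem:lag} for $q>\qo$). We denote its final value by $\Lambda$, or by $\Lambda(a,\xi)$.

\subsection{Results from Percolation Theory}
The \emph{level} of $x=(x_1,x_2)$ is $\ell(x)=x_1+x_2$, and its \emph{position} is $u(x)=x_1-x_2$. Larger positions are to the right. An \emph{oriented path} is a fast path in which every step raises the level. A \emph{percolation point} is the start of an infinite oriented path. Let $r_m$ be the largest position at level $m$ reached by an oriented path from $\{\ell=0,\,u\le0\}$. A path is \emph{monotone} if no two of its steps are opposite. Let $\pi(y)$ be the probability of a monotone fast path from $0$ to $y$. We use four known results.

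{\bf (P1)} \emph{If $q>q_c(p)$, then almost surely every finite set is surrounded by a directed open circuit} \cite{CD}. Given the periods, edges leaving $x$ are open independently with probability $1-e^{-\gamma R_x}$, where $\gamma=-\log(1-q)$. This is the percolation model of \cite{CD} with geometric infectious periods. The case $p=0$ is trivial.

{\bf (P2)} \emph{Let $q>1/2$. A rectangle with sides comparable to $s$, parallel to the axes or to the diagonals, has a fast crossing in any prescribed sense with probability at least $1-Ce^{-cs}$.} Exploration from the starting side examines each edge in only one direction. So this is the usual estimate for supercritical bond percolation \cite{Gri}.

{\bf (P3)} \cite{Dur} \emph{If $q<\qo$, then $\pi(y)\le Ce^{-c|y|}$. If $q>\qo$, there is $\alpha\in(0,1)$ such that the following hold with $\beta=(1+\alpha)/2$.}
\begin{itemize}
\item \emph{$r_m/m\to\alpha$ almost surely, and $\E r_m\ge\alpha m$.}
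\item \emph{For each $\epsilon>0$, $\pi(y)\le Ce^{-c|y|}$ when $|y|_\infty\ge(\beta+\epsilon)|y|$.}
\item \emph{With probability at most $Ce^{-cs}$, the oriented cluster of a node is finite and spans more than $s$ levels.}
\item \emph{With probability at most $Ce^{-cs}$, a given set of $s$ nodes on one level contains no percolation point.}
\end{itemize}

{\bf (P4)} \emph{If $q>\qo$, the rightmost infinite oriented paths from any two percolation points almost surely merge} \cite{WZ}.

\section{The Catch-Up Coupling}\label{sec:couple}
In this section and the next, $a$ and $a'$ are seedings with $a\le a'\le a+1$. Then $T_a\le T_{a'}\le T_a+1$. The \emph{delayed set} is
\[
D=\{x:T_{a'}(x)=T_a(x)+1<\infty\}.
\]
An $a$-geodesic ending in $D$ lies entirely in $D$, because equality of $T_a$ and $T_{a'}$ at one of its nodes passes to all later nodes.

We let the second epidemic catch up by occasionally shortening its slow edges. We do so only at nodes where it is still late, so it never overtakes the first. As lateness becomes rare, we can intervene more often at the same statistical cost.

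Let $\rho:\Z^2\to[0,\infty)$ have finite support. The \emph{$\rho$-length} of a path is the sum of $\rho(y)$ over its slow edges $(y,z)$. When $T_a(x)<\infty$, let $\Phi(x)$ be the largest $\rho$-length of an $a$-geodesic ending at $x$.

\begin{lemma}\label{lem:couple}
The environment $\xi$ can be coupled with an environment $\xi'$, having the same periods, so that:
\begin{enumerate}
\item their laws are within total variation distance $6\|\rho\|_2$;
\item $\Pr(\xi'_x\ne\xi_x)\le2\rho(x)$ for each $x$;
\item the infection time of $x$ under $(a',\xi')$ equals $T_a(x)$, unless $x\in D$ and $\Phi(x)<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S\xi_x$ be obtained from $\xi_x$ by lowering every slow weight by one. Given $R_x$, the four weights are independent, and the probabilities of their finite values decrease. So the law of $S\xi_x$ has density at most $2^4$ with respect to the law $\Pi$ of $\xi_x$.

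\step{1} We construct $\xi'$. Put $\phi=(1-\Phi)_+$ and
\[
\varepsilon_x=1-\frac{(\phi(x)-\rho(x))_+^2}{\phi(x)^2},
\]
with $\varepsilon_x=0$ if $\phi(x)=0$. Then $\varepsilon_x\phi(x)\le2\rho(x)$. Let $U_x$ be independent uniform variables on $[0,1]$.

Visit the nodes with finite $T_a$ in increasing order of $T_a$, breaking ties in a fixed order. Declare $x$ \emph{on time} if $a'(x)=T_a(x)$, or if some earlier neighbor $y$ has $T'(y)+\omega'(y,x)=T_a(x)$. In that case put $T'(x)=T_a(x)$. Otherwise declare $x$ \emph{late} and put $T'(x)=T_a(x)+1$. Set $\xi'_x=S\xi_x$ if $x$ is late and $U_x\le\varepsilon_x$, and $\xi'_x=\xi_x$ otherwise. Here $\omega'$ denotes the weights of $\xi'$. At unvisited nodes, put $T'=\infty$ and $\xi'_x=\xi_x$.

For every open edge $(y,x)$,
\[
T'(y)+\omega'(y,x)-T_a(y)-\omega(y,x)\in\{0,1\}.
\]
It follows that $T'(x)$ is the minimum of $a'(x)$ and the numbers $T'(y)+\omega'(y,x)$. Weights are at least one, so this recursion has a unique solution. Hence $T'$ is the infection time under $(a',\xi')$. As $\omega'\le\omega$, all late nodes belong to $D$.

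\step{2} Fix $\xi$ and an $a$-geodesic to $x$ of $\rho$-length $\Phi(x)$. Each of its initial segments also has maximal $\rho$-length. So $\phi=1$ at its start, $\phi(z)=\phi(y)$ across its fast edges, and $\phi(z)^2=(1-\varepsilon_y)\phi(y)^2$ across its slow edges $(y,z)$. If $U_y\le\varepsilon_y$ at one of these slow edges, then $z$ and all subsequent nodes are on time. Therefore
\[
\Pr(x\text{ is late}\mid\xi)\le\phi(x)^2 .
\]
This proves 2) and 3), and also gives
\begin{equation}\label{eq:energy}
\E\big[\varepsilon_x^2\,{\bf 1}\{x\text{ is late}\}\big]\le4\rho(x)^2 .
\end{equation}

\step{3} The next node $x$ to be visited, its status and $\varepsilon_x$ are determined by the variables $(\xi_y,U_y)$ at the nodes already visited. Given these, $\xi'_x$ has law $\Pi$ if $x$ is on time. If $x$ is late, its density with respect to $\Pi$ is $1+\varepsilon_x(f-1)$, where $f$ is a density bounded by $16$. The relative entropy of this law is at most its $\chi^2$ divergence, hence at most $15\varepsilon_x^2$.

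Compare the construction with a second procedure. At each visited node, it draws $\xi'_x$ from $\Pi$, and then draws $(\xi_x,U_x)$ from the same conditional law as before, given $\xi'_x$ and the past. Unvisited nodes receive fresh samples in both procedures. In the second procedure, the field $\xi'$ is i.i.d.\ with law $\Pi$. By the chain rule and (\ref{eq:energy}), the relative entropy of the first procedure with respect to the second is at most $60\|\rho\|_2^2$. Passing to the marginal $\xi'$ and applying Pinsker's inequality proves 1).
\end{proof}

\section{Slow Edges on Delayed Geodesics}
To apply Lemma~\ref{lem:couple}, we need many slow edges on the geodesics that end in $D$. There are two difficulties. Fast edges percolate once $q>1/2$, so long paths can avoid slow edges even when $q<\qo$. When $q>\qo$, some infinite geodesics do avoid them, inside the four \emph{cones} that make up $\{|x|_\infty\le\beta|x|\}$. We first show that geodesics outside the cones contain many slow edges. We then show that $D$ keeps away from the cones if the two signatures agree.

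\subsection{Geodesics Outside the Cones}
A \emph{U-turn of width $j\ge1$} consists of one step in some direction, $j$ equal steps perpendicular to it, and one step opposite to the first. Fix $\epsilon\in(0,1)$. When $q>\qo$, call an $N$-step path from $z$ to $x$ \emph{off-cone} if $|x-z|_\infty\ge(\beta+\epsilon)N$. When $q<\qo$, call every path off-cone.

\begin{lemma}\label{lem:turns}
There is $\kappa>0$ such that almost surely, for each $z$ and all large $N$, every off-cone self-avoiding open path from $z$ with $N$ steps has more than $\kappa N$ slow edges or more than $\kappa N$ U-turns.
\end{lemma}

\begin{proof}
A self-avoiding path without U-turns is monotone, since a closest pair of opposite steps bounds a U-turn. Take a path violating the conclusion. Delete its slow edges and the last edge of each U-turn. This removes $k\le2\kappa N$ edges and leaves disjoint monotone fast paths, with displacements $y_0,\dots,y_k$.

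Let $\psi(y)=|y|$ if $q<\qo$, and $\psi(y)=|y|_\infty-(\beta+\epsilon/2)|y|$ if $q>\qo$. In both cases $\sum_i\psi(y_i)\ge\epsilon N/2-k$. By (P3), each $y$ satisfies $\psi(y)\le-\epsilon|y|/4$ or $\pi(y)\le Ce^{-c|y|}$. Hence $W=\sum_y\pi(y)e^{s\psi(y)}$ is finite for some $s>0$. Sum over the $y_i$ and the directions of the deleted edges. By the BK inequality \cite{Gri}, such a path exists with probability at most
\[
\sum_{k\le2\kappa N}4^kW^{k+1}e^{s(k-\epsilon N/2)} .
\]
For small $\kappa$, this is summable in $N$.
\end{proof}

\begin{lemma}\label{lem:surgery}
For each $\kappa>0$ there is $c>0$ such that almost surely, for each $z$ and all large $N$, every geodesic from $z$ with $N$ steps and more than $\kappa N$ U-turns has more than $cN$ slow edges.
\end{lemma}

\begin{proof}
Let $\gamma$ be such a geodesic, ending at $x$, with at most $k=\lfloor cN\rfloor$ slow edges. The \emph{chord} of a U-turn is the straight path $x_0,\dots,x_j$ from its first node to its last. The U-turn is \emph{empty} if no interior node of the chord lies on $\gamma$.

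\step{1} We find many empty U-turns. The widths sum to at most $N$, so at least $\kappa N/2$ U-turns have width at most $L=\lceil2/\kappa\rceil$. Suppose one of them is not empty. Draw it with its chord horizontal and its middle part above the chord. Consider the maximal horizontal run of $\gamma$ through an interior node of the chord.

If the run contains $x_0$ or $x_j$, then $\gamma$ has a U-turn of width one there, which is empty. Otherwise the run lies strictly inside the chord. It cannot continue upward, because the nodes above it already have two edges of $\gamma$. So it contains an endpoint of $\gamma$, or it is the middle part of a narrower U-turn. Iterating, we find an empty U-turn or an endpoint of $\gamma$ within distance $2L$.

Thus, for large $N$, there are at least $c_1N$ empty U-turns of width at most $L$, at mutual distances at least $10L$. Here $c_1>0$ depends only on $\kappa$.

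\step{2} Call $y$ \emph{heavy} if $H<R_y<\infty$ or some $G_{yy'}$ exceeds $H$. A fixed $N$-step path has at most $CN$ nodes within distance $L+1$. The probability that $c_1N/3$ of them are heavy is at most $2^{CN}\Pr(0\text{ is heavy})^{c_1N/3}$. Choose $H\ge2$ to make this at most $8^{-N}$. There are only $4^N$ paths from $z$, so almost surely no path has this many heavy nodes nearby when $N$ is large.

Take $c\le c_1/3$. Then at least $c_1N/3$ of the U-turns from Step~1 consist of fast edges and have no heavy node within distance $L+1$ of $x_0$. Call these \emph{usable}.

\step{3} Choose $k$ usable U-turns and modify each as follows.
\begin{itemize}
\item Replace $R_{x_0}$ by $\max(R_{x_0},2)$.
\item Set the delays along the chord to $2,1,\dots,1$.
\item Set the delay to $(L+1)H$ on every other edge, not on $\gamma$, that leaves $x_0$ or has an endpoint in the interior of the chord. Call these edges \emph{blocked}.
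\end{itemize}
The chord now has weight $j+1$, while the U-turn has weight $j+2$. Rerouting $\gamma$ along the chords gives a path of weight $T(z,x)-k$ with at most $2k$ slow edges, where $T$ refers to the old environment.

Consider any self-avoiding open path from $z$ to $x$ in the new environment. A passage through the interior of a chord either follows the whole chord or uses a blocked edge. If $p>0$, blocked edges are not open. If $p=0$, a passage using one has weight at least $(L+1)H$, which exceeds its old weight. Apart from these passages and the chords, no weight has decreased. Replacing each whole chord by its U-turn, we see that the new weight of the path is at least $T(z,x)$ minus the number of whole chords it follows.

Consequently, every new geodesic from $z$ to $x$ follows all $k$ chords, and some new geodesic has at most $2k$ slow edges.

\step{4} Fix $z,x,N$, and let $A$ be the event that there is such a $\gamma$ with at least $c_1N/3$ usable U-turns. An \emph{instruction} lists $k$ U-turns and the old values of the variables modified there. Every configuration in $A$ yields at least $(c_1N/4k)^k$ instructions. Each instruction replaces at most $Ck$ bounded values by bounded values, so it changes probabilities by a factor of at least $C^{-k}$.

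Conversely, given the modified configuration, fix a geodesic from $z$ to $x$ with the fewest slow edges. The first edges of the chords are among its at most $2k$ slow edges. So the configuration arises from at most $4^kC^k$ instructions. Summing over instructions gives $\Pr(A)\le(C'k/N)^k$, with $C'$ independent of $c$. For small $c$, this is at most $2^{-k}$. Summing over the $O(N^2)$ endpoints $x$ and then over $N$ completes the proof.
\end{proof}

\subsection{The Limit Shape at the Edge of a Cone}
In this subsection, $q>\qo$.

\begin{lemma}\label{lem:shape}
There is a norm $\mu\ge|\cdot|$ on $\mathbb R^2$, with the symmetries of the grid, for which the following holds almost surely. If infinitely many nodes are reachable from $z$ by open paths, then
\[
T(z,x)=\mu(x)+o(|x|)
\]
as $x\to\infty$ through reachable nodes. Moreover, every point $y$ is surrounded by a circuit of reachable nodes whose diameter is $o(|y|)$ as $y\to\infty$.
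\end{lemma}

\begin{proof}
A \emph{ring of radius $s$} around $x$ is a directed fast circuit in $x+[-s,s]^2$ that surrounds $x+(-2s/3,2s/3)^2$. Four crossings from (P2), arranged counterclockwise, produce a ring with probability at least $1-Ce^{-cs}$.

Fix a large $L$. Call $i\in\Z^2$ good if there is a ring of radius $L$ around $Li$, and select one by a fixed rule. Rings of neighboring good sites intersect. Goodness is finitely dependent, so the good sites dominate site percolation with a parameter close to one \cite{LSS}. Let $\mathcal C$ be the union of the rings of the infinite good cluster, and let $x^*$ be the node of $\mathcal C$ nearest to $x$.

Two sites of this cluster can be joined by following a shortest lattice path and going around the bad clusters that it meets. The Peierls estimate for the size of those clusters, as in \cite{AP}, gives
\begin{align*}
\Pr(|x^*-x|>s)&\le Ce^{-cs},\\
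\Pr\big(T(x^*,y^*)>C(|x-y|+s)\big)&\le Ce^{-cs}.
\end{align*}
By the subadditive ergodic theorem, $T(0^*,(nx)^*)/n$ has a deterministic limit $\mu(x)$ for $x\in L\Z^2$. The limit extends to a subadditive, positively homogeneous Lipschitz function. Apply the two bounds with $s$ of order $\log^2|x|$, for all $|y|\le2|x|$ and both orders of $x,y$. The Borel--Cantelli lemma and approximation by finitely many rational directions give $T(0^*,x^*)=\mu(x)+o(|x|)$.

Put $s=\log^2|x|$. For all large $x$, there is a ring of radius $s$ around $x$ that encloses $x^*$, and all finite weights inside it are at most $s$. This ring meets $\mathcal C$, and every open path from $z$ to $x$ crosses it. Likewise, some fixed ring around $z$ meets $\mathcal C$ and is crossed by every long open path from $z$. Joining paths along these two rings shows that $|T(z,x)-T(0^*,x^*)|=O(s^3)$ for reachable $x$. It also shows that all these rings are reachable. Finally, $\mu$ inherits the symmetries of $T$ and the bound $T(z,x)\ge|x-z|$.
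\end{proof}

The next lemma says that the extra time needed to travel slightly outside a cone is smaller than any fixed multiple of the sideways gain.

\begin{lemma}\label{lem:tangent}
For each $\lambda\in(0,1)$ there is $y\in\mathbb R^2$ with $\ell(y)=1$ and
\begin{equation}\label{eq:tangent}
\mu(y)-1-\lambda u(y)<-\lambda\alpha .
\end{equation}
In addition, $\mu(x)<|x|_\infty/\beta$ whenever $|x|_\infty>\beta|x|$.
\end{lemma}

\begin{proof}
The \emph{cost} of a path is its weight minus its gain in level. Costs are nonnegative integers. Oriented paths cost nothing, and a fast edge costs at most two. A path with both ends on one level costs at least the difference of their positions.

Fix a level $n$. The \emph{value} of a path ending at level $n$ is its cost minus $\lambda$ times its final position. Stopping a path when it first reaches level $n$ does not increase its value. We identify the nodes on a level $k\le n$ with their positions. Let $F_k(w)$ be the least value of a path from $w$ that stays in $\{\ell\ge k\}$, and put
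\[
M_k(w)=\min_{w'\le w}F_k(w') .
\]
We have $F_k(w)\ge-\lambda(w+n-k)$, and oriented paths give an integrable upper bound on $M_k(w)$. Only finitely many paths from the half-line $(-\infty,w]$ have value below a given bound, so the minimum is attained. By translation invariance, $M_k(w)+\lambda w$ is stationary in $w$. Denote its mean by $A_k$. Then $A_n=0$.

\step{1} If $w$ is a percolation point, then
\begin{equation}\label{eq:FM}
F_k(w)=M_k(w).
\end{equation}
Indeed, take a path from $w'<w$, stopped at level $n$, and an oriented path from $w$ to level $n$. If they meet, we can start the first path from $w$ at no extra cost. If they do not, the oriented path ends further right and has smaller value.

\step{2} For $w\le w'$, an \emph{arch} is a fast path in $\{\ell\ge k\}$ that starts on level $k$ at a position at most $w$ and ends on level $k$ at a position at least $w'$. Let $Z_k(w,w')$ be twice the least number of steps in an arch. For $s\ge w'-w$, three crossings from (P2) give an arch with at most $Cs^2$ steps, except with probability $Ce^{-cs}$. So the $L^2$ norm of $Z_k(w,w')$ is at most $C(w'-w)^2$. We claim that
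\begin{equation}\label{eq:arch}
M_k(w)\le M_k(w')+Z_k(w,w').
\end{equation}
We may assume that an optimal path for $M_k(w')$ starts in $(w,w']$. If it meets the shortest arch, follow the arch and then the path. Otherwise it is enclosed by the arch. The arch then visits level $n$ to the right of its endpoint, and we follow the arch to that node. Either way, (\ref{eq:arch}) holds.

\step{3} Let $k+m\le n$. Among the nodes at level $k+m$ reached by oriented paths from $(-\infty,w]$ at level $k$, let $r(w)$ be the rightmost, and let $\hat r(w)$ be the rightmost percolation point. We show that $r(w)-\hat r(w)$ has an exponential tail, uniformly in $m$.

For $s\le m$, test whether the rightmost reached node at level $k+m-s$ is a percolation point. If its cluster dies, repeat the test at the first level where that cluster is empty. Each test uses fresh edges and succeeds with a fixed positive probability. By (P3), failed tests have durations with exponential tails. So a successful test starts by level $k+m$, except with probability $Ce^{-cs}$. In that case $r(w)-\hat r(w)\le2s$. For $s>m$, a percolation point in $[w-2s,w]$ at level $k$ gives $r(w)-\hat r(w)\le4s$, and (P3) applies again.

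The variable $r(w)$ is independent of the environment in $\{\ell\ge k+m\}$. Summing over the values of $r(w)-\hat r(w)$ and using the Cauchy--Schwarz inequality, we get $\E Z_{k+m}(\hat r(w),r(w))\le C_0$, where $C_0$ depends only on $q$. With (\ref{eq:arch}) and $\E r(w)\ge w+\alpha m$, this gives
\begin{equation}\label{eq:block}
\E M_{k+m}(\hat r(w))\le A_{k+m}-\lambda(w+\alpha m)+C_0 .
\end{equation}

\step{4} By (\ref{eq:FM}), $M_k(w)\le M_{k+m}(\hat r(w))$. Put $w'=w+2j$. We pay for an arch only when it changes $\hat r$:
\[
M_k(w)\le M_{k+m}(\hat r(w'))+Z_k(w,w'){\bf 1}\{\hat r(w)\ne\hat r(w')\}.
\]
Choose $j$ with $2\lambda j\ge C_0+2$. The node $\hat r(w)$ lies on the rightmost infinite oriented path from the last percolation point in $(-\infty,w]$. So by (P4), the last term has mean at most one when $m$ is large. This choice of $m$ does not depend on $k$ or $n$. Taking means and using (\ref{eq:block}) at $w'$ yields
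\[
A_k\le A_{k+m}-\lambda\alpha m-1 .
\]
Hence $A_0\le-(\lambda\alpha+1/m)n$ when $m$ divides $n$.

Let $\chi$ be the minimum of the left side of (\ref{eq:tangent}) over $\ell(y)=1$. Let $w_0\ge0$ be the first percolation point at level $0$. By (\ref{eq:FM}) and Lemma~\ref{lem:shape},
\[
M_0(0)\ge F_0(w_0)\ge\chi n-o(n)
\]
almost surely. Since $M_0(0)\ge-\lambda n$, Fatou's lemma gives $\chi\le-\lambda\alpha-1/m$. This proves (\ref{eq:tangent}).

\step{5} Take $\lambda=1/2$ and write $d=(u(y)-\alpha)/2$. Then $1\le\mu(y)<1+d$, so $y_1=\beta+d>\beta\mu(y)$. The unit ball of $\mu$ thus contains a point with first coordinate larger than $\beta$. It also contains $0$ and, since $r_m/m\to\alpha$, the two points $(\beta,\pm(1-\beta))$. By convexity, the open segment between these two points lies in its interior. With symmetry, this is the last claim.
\end{proof}

\subsection{Geodesics Inside the Cones}
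Write $g_a(x)=T_a(x)-\ell(x)$. Along an $a$-geodesic, $g_a$ increases by the cost incurred. The next two lemmas are stated for the direction $\sigma=(1,1)$, and hold in the other three by symmetry.

\begin{lemma}\label{lem:lag}
Let $q>\qo$. Almost surely on survival, there is an integer $b$ such that, on every sufficiently high level, the minimum of $g_a$ equals $b$ and is attained at a percolation point. Also $\Lambda_{(1,1)}(t)=b$ for all large $t$.
\end{lemma}

\begin{proof}
Take an open circuit surrounding the seeds and some percolation point. On survival the whole circuit is infected. It is crossed by an infinite oriented path, along which $g_a$ does not increase afterwards. So the minimum of $g_a$ on level $h$ is bounded above as $h\to\infty$. Above the seeds, this minimum is nondecreasing in $h$. Hence it eventually equals a constant $b$.

Fix a high level $h$. An $a$-geodesic to a minimizer on a higher level passes through one of the finitely many minimizers on level $h$, and is oriented from there on. So one of them starts arbitrarily long oriented paths and is a percolation point. On its infinite path $T_a=\ell+b$, so $\I_t$ contains a node at level $t-b$ for all large $t$. No node at a higher level is infected by time $t$.
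\end{proof}

Let $\Omega_0$ be the event that $a$ and $a'$ survive and have the same final signature in the environment $\xi$.

\begin{lemma}\label{lem:cone}
Let $q>\qo$ and $\eta>0$. There is $\theta>0$ such that, for all large $n$, the following holds on $\Omega_0$ outside an event of probability $\eta$. If an $a$-geodesic first reaches level $n$ at a node $x$ with $|u(x)|\le(\alpha+\theta)n$, then $x\notin D$.
\end{lemma}

\begin{proof}
Let $b$ be the common lag in direction $(1,1)$.

\step{1} By Lemma~\ref{lem:lag}, we can fix a level $h$ above the seeds and an integer $W$ so that the following hold on $\Omega_0$, except with probability $\eta/3$. First, $b\le W$ and $g_a\ge b$ on level $h$. Second, level $h$ has a percolation point $w_0\in[-W,W]$ with $g_{a'}(w_0)=b$.

On level $h$ we also have $g_a(w)\ge|w|-C$, with $C$ deterministic. So there is a deterministic $K\ge1$ such that, for all $w$ on level $h$,
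\begin{equation}\label{eq:profile}
g_a(w)\ge b+\lfloor|w-w_0|/K\rfloor .
\end{equation}

\step{2} Use $F=F_h$ and $M=M_h$ from the proof of Lemma~\ref{lem:tangent}. The increments $M(w)-M(w+2)$ are stationary and nonnegative, with mean $2\lambda$. By the maximal ergodic inequality, for each fixed $w_1$,
\[
\Pr\big(\exists w>w_1: M(w_1)-M(w)>(w-w_1)/K\big)\le K\lambda .
\]
Choose $\lambda$ with $(2W+1)K\lambda\le\eta/6$, and take a union bound over $w_1\in[-W,W]$. Since $M$ is nonincreasing, (\ref{eq:FM}) shows that, except with probability $\eta/6$,
\begin{equation}\label{eq:flat}
F(w)\ge F(w_0)-|w-w_0|/K\quad\text{for all }w .
\end{equation}

\step{3} By Lemma~\ref{lem:tangent}, choose $y$ and $\theta>0$ with $\ell(y)=1$ and $\mu(y)-1-\lambda u(y)<-\lambda(\alpha+\theta)$. By Lemma~\ref{lem:shape}, some node $ny+o(n)$ on level $n$ is reachable from $w_0$. With probability tending to one, a geodesic to it has value less than $-\lambda(\alpha+\theta)n$.

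If this geodesic last visits level $h$ at $w$, its value is at least $|w-w_0|+F(w)$. By (\ref{eq:flat}), this is at least $F(w_0)$. Hence $F(w_0)<-\lambda(\alpha+\theta)n$. Let $\gamma^+$ be an optimal path for $F(w_0)$, stopped at level $n$. Costs are nonnegative, so $\gamma^+$ ends at a position larger than $(\alpha+\theta)n$.

\step{4} Take an $a$-geodesic as in the statement. Let $\gamma$ be its part from the last visit to level $h$ before $x$, at $w$, up to $x$. Suppose $w\ge w_0$. Both $\gamma$ and $\gamma^+$ cross the strip $h\le\ell\le n$, and their ends are in opposite orders. So they share a node. Exchanging their tails gives a path $\gamma_1$ from $w_0$ to $x$, and a path $\gamma_2$ from $w$ to the end of $\gamma^+$.

By (\ref{eq:flat}), the cost of $\gamma_2$ is at least the cost of $\gamma^+$ minus $(w-w_0)/K$. The exchange preserves the total cost, and costs are integers. Therefore
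\[
\mathrm{cost}(\gamma_1)\le\mathrm{cost}(\gamma)+\lfloor(w-w_0)/K\rfloor .
\]
Using (\ref{eq:profile}),
\[
g_{a'}(x)\le b+\mathrm{cost}(\gamma_1)\le g_a(w)+\mathrm{cost}(\gamma)=g_a(x).
\]
So $x\notin D$. For $w<w_0$, use the mirror images of Steps~2 and~3. The exceptional probabilities add up to at most $2\eta/3+o(1)$.
\end{proof}

We can now combine the two regimes.

\begin{lemma}\label{lem:rich}
Assume (\ref{eq:range}) and let $\eta>0$. There is $c>0$ such that, for all large $n$, the following holds on $\Omega_0$ outside an event of probability $\eta$. Every $a$-geodesic ending in $D\setminus B_n$ has at least $cn$ slow edges inside $B_n$.
\end{lemma}

\begin{proof}
Stop the geodesic at its first node $x$ with $|x|=n$. This gives a geodesic from a seed $z$ to $x\in D$, with $N\ge n/2$ steps. By Lemmas~\ref{lem:turns} and~\ref{lem:surgery}, it suffices to show that it is off-cone for some $\epsilon$ that does not depend on $n$. This is automatic if $q<\qo$.

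If $q>\qo$, apply Lemma~\ref{lem:cone} with $\eta/8$ in each of the four directions. It gives $|x|_\infty>(\beta+\theta/2)|x|$. By Lemma~\ref{lem:tangent} and compactness, there is $\epsilon>0$ with $\mu(x)\le|x|_\infty/(\beta+2\epsilon)$ for all such $x$. By Lemma~\ref{lem:shape}, $N\le T(z,x)\le\mu(x)+o(n)$. Hence $|x-z|_\infty\ge(\beta+\epsilon)N$ for large $n$.
\end{proof}

\section{Sufficiency of the Infection Eccentricity}
A \emph{tail event} is a measurable set of snapshot sequences that, for every $t$, depends only on $(\I_s)_{s\ge t}$. Fix a tail event, and let $f(a,\xi)$ be its indicator for the epidemic with seeding $a$ and environment $\xi$.

If two epidemics have the same infection times and periods outside a finite set, then their snapshots eventually agree. Indeed, at late times the nodes of that set are all healthy if $p>0$, and all infected if $p=0$. So the two epidemics have the same $f$ and the same $\Lambda$.

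\begin{lemma}\label{lem:same}
If $a\le a'\le a+1$, then $f(a,\xi)=f(a',\xi)$ almost surely on $\Omega_0$.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and take $c$ from Lemma~\ref{lem:rich}. Let $n_j=2^jn_0$ with $n_0$ large, and put
\[
\rho=\frac{2}{cJ}\sum_{j=1}^J\frac{{\bf 1}_{B_{n_j}}}{n_j}.
\]
Since $B_n$ has $O(n^2)$ nodes, $\|\rho\|_2^2\le C/(c^2J)$.

By Markov's inequality, the conclusion of Lemma~\ref{lem:rich} holds for at least half of the radii $n_j$, on $\Omega_0$ outside an event of probability $2\eta$. Then $\Phi\ge1$ on $D\setminus B_{n_J}$. For the environment $\xi'$ of Lemma~\ref{lem:couple}, this implies $f(a',\xi')=f(a,\xi)$.

It remains to compare $f(a',\xi')$ with $f(a',\xi)$. Choose a function of $(\xi_x)_{x\in V}$, with $V$ finite, that differs from $f(a',\xi)$ with probability at most $\eta$. The set $V$ does not depend on $J$. By parts 1) and 2) of Lemma~\ref{lem:couple},
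\[
\Pr\big(f(a',\xi')\ne f(a',\xi)\big)\le2\eta+(6+2|V|)\|\rho\|_2 .
\]
Let $J\to\infty$, and then $\eta\to0$.
\end{proof}

\begin{thm}\label{thm:tail}
Assume (\ref{eq:range}).
\begin{enumerate}
\item For every tail event there is a set $\mathcal B$ of signatures such that, for every seeding, the event coincides almost surely with $\{\Lambda\in\mathcal B\}$.
\item Let the seeding be drawn from any prior, independently of $\xi$. Consider its posterior distribution given any one of
\[
\Lambda(t),\qquad \tilde e_t,\qquad \I_t,\qquad (\I_s)_{s\ge t},
\]
where $\tilde e_t=-\infty$ if $\I_t$ is empty. As $t\to\infty$, each of these converges, in expected total variation, to the posterior given $\Lambda$.
\end{enumerate}
\end{thm}

\begin{proof}
All epidemics that die out have eventually empty snapshots, and so have the same value of $f$. It remains to consider surviving epidemics. There are countably many seedings, so Lemmas~\ref{lem:lag} and~\ref{lem:same} almost surely hold for all of them at once.

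\step{1} Let $a,a'$ be any two surviving seedings with the same signature. We show that $f(a,\xi)=f(a',\xi)$. Put $a_k=\min(a,a'+k)$ for $k\ge0$. Then $a_k\le a_{k+1}\le a_k+1$ and $T_{a_k}=\min(T_a,T_{a'}+k)$. All the $a_k$ have the same signature; for $q>\qo$ this follows from Lemma~\ref{lem:lag}. By Lemma~\ref{lem:same}, $f(a_k,\xi)$ does not depend on $k$.

By (P1), some open circuit surrounds the seeds of $a$ and $a'$. Under $a$, all its nodes are infected by a finite time. Once $k$ exceeds that time, $T_{a_k}=T_a$ outside the circuit. Thus $f(a,\xi)=f(\min(a,a'),\xi)$. The same holds with $a$ and $a'$ exchanged.

\step{2} We show that a finite change of the environment can be absorbed into the seeding. Let $\xi$ satisfy (P1), let $a$ survive, and let $\tilde\xi$ agree with $\xi$ outside a finite set $V$. Take an open circuit $\Gamma$ with $V$ and the seeds strictly inside it. Let $t_0$ exceed all finite values of $T_a$ on or inside $\Gamma$. Put $\tilde a(x)=T_a(x)$ if $t_0\le T_a(x)<\infty$ and $x$ has a neighbor with $T_a<t_0$. Put $\tilde a(x)=\infty$ otherwise. This is a seeding, and its seeds lie outside $\Gamma$.

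Let $x$ be outside $\Gamma$, with $T_a(x)\ge t_0$. Any $a$-geodesic to $x$ passes through a seed of $\tilde a$ and then stays outside $\Gamma$. So $(\tilde a,\tilde\xi)$ infects $x$ no later than $T_a(x)$.

Conversely, consider a path to $x$ from a seed of $\tilde a$. If it avoids $\Gamma$, it uses only unchanged weights. If not, it leaves $\Gamma$ for the last time from some $y$, at a time at least $t_0>T_a(y)$, and uses unchanged weights afterwards. In neither case does it arrive before $T_a(x)$. Hence $(\tilde a,\tilde\xi)$ and $(a,\xi)$ have the same infection times outside a finite set.

\step{3} For a signature $b\ne\emptyset$, let $H_b$ be the set of environments that satisfy (P1) and admit a seeding with $\Lambda(a,\xi)=b$ and $f(a,\xi)=1$. By Step~2, $H_b$ is invariant under finite changes. By Kolmogorov's zero-one law, $\Pr(H_b)\in\{0,1\}$. By Step~1, almost surely every seeding with signature $b$ has $f(a,\xi)={\bf 1}_{H_b}(\xi)=\Pr(H_b)$. This proves 1).

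\step{4} Fix a seeding $a$ in the support of the prior, and write $\Pr(a\mid\Lambda)=\psi(\Lambda)$ with $0\le\psi\le1$. Let $X_t=\Pr(a\mid(\I_s)_{s\ge t})$. By 1) and the reverse martingale theorem, $X_t\to\psi(\Lambda)$ in $L^1$. Also $\psi(\Lambda(t))\to\psi(\Lambda)$ in $L^1$.

Each of the four observations $O_t$ determines $\Lambda(t)$ and is determined by $(\I_s)_{s\ge t}$. Therefore
\[
\E\big|\Pr(a\mid O_t)-\psi(\Lambda(t))\big|\le\E\big|X_t-\psi(\Lambda(t))\big|\to0 .
\]
So $\E|\Pr(a\mid O_t)-\Pr(a\mid\Lambda)|\to0$. This quantity is at most twice the prior probability of $a$, and dominated convergence in $a$ proves 2).
\end{proof}

The assumption $p<1$ cannot be dropped. When $p=1$ there are no slow edges, and a nonempty snapshot at a known time reveals the parity of the source.

\section{Performance Analysis}
We return to a single source at time $0$. For $q>\qo$, let $\nu$ be the law of $\Lambda\in\Z^4$ under $\Pr_0$, conditioned on survival. Define the injective homomorphism $\iota:\Z^2\to\Z^4$ by $\iota(v)=(\sigma\cdot v)_\sigma$, and put
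\[
\nu_r(b)=\sum_{|v|\le r}\nu(b+\iota(v)).
\]

\begin{thm}\label{thm:perf}
Assume (\ref{eq:range}).
\begin{enumerate}
\item If $q<\qo$, then $\delta_r(t)\to0$ for every $r$. For any two sources, the total variation distance between the laws of $\I_t$ tends to zero.
\item If $q>\qo$, then for each $\epsilon>0$ there is $d_\epsilon$ such that, for every $t$, all Jordan infection centers are within distance $d_\epsilon$ of the source with probability at least $1-\epsilon$, given $\I_t\ne\emptyset$.
\item If $q>\qo$, then for every $r$,
\begin{equation}\label{eq:limit}
\lim_{t\to\infty}\delta_r(t)=\sum_{O\in\Z^4/\iota(\Z^2)}\ \max_{b\in O}\nu_r(b).
\end{equation}
The limit is attained by an estimator that uses the snapshot only through $\tilde e_t$.
\end{enumerate}
\end{thm}

\begin{proof}
The events $\{\I_t\ne\emptyset\}$ decrease to survival. Their probabilities do not depend on the source and are bounded away from zero.

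\step{1} Let the source be uniform on a large square $Q$. Then $\delta_r(t)$ is at most the Bayes success probability given $\I_t\neq\emptyset$. By Theorem~\ref{thm:tail}, this converges to the Bayes success probability, given survival, of an observer who sees only $\Lambda$.

If $q<\qo$, the posterior given $\Lambda$ is still uniform. So $\limsup_t\delta_r(t)\le|B_r|/|Q|$, which is arbitrarily small. For a uniform prior on two sources, the posterior likewise tends to $(1/2,1/2)$. This is equivalent to the total variation claim, and 1) follows.

\step{2} Let $q>\qo$, with the source at $0$. On survival, (\ref{eq:ecc}) and Lemma~\ref{lem:lag} give, for large $t$,
\[
\tilde e_t(v)\ge t-\max_\sigma\Lambda_\sigma+|v|,\qquad \tilde e_t(0)=t-\min_\sigma\Lambda_\sigma .
\]
So every Jordan infection center $v$ satisfies
\[
|v|\le\max_\sigma\Lambda_\sigma-\min_\sigma\Lambda_\sigma .
\]
Only finitely many nonempty snapshots are not covered by this bound, whether or not the epidemic survives. Each has finitely many centers. Hence the largest error over all times is almost surely finite. Choose $d_\epsilon$ so that it is exceeded with probability at most $\epsilon\Pr_0(\text{survival})$. This proves 2).

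\step{3} Moving the source to $v$ subtracts $\iota(v)$ from the signature. So, given survival, $\Lambda=b$ has probability $\nu(b+\iota(v))$ under $\Pr_v$. In each coset $O$, choose a maximizer $b_O$ of $\nu_r$. When $\Lambda(t)\in O$, let the estimate be the node $\hat v$ with $\Lambda(t)+\iota(\hat v)=b_O$. It is within distance $r$ of $v$ exactly when $\Lambda(t)+\iota(v)\in b_O+\iota(B_r)$. Its success probability does not depend on $v$, and it converges to the right side of (\ref{eq:limit}).

\step{4} By Step~1, $\limsup_t\delta_r(t)$ is at most
\[
\frac1{|Q|}\sum_{b\in\Z^4}\max_{w}\sum_{v\in Q,\,|v-w|\le r}\nu(b+\iota(v)).
\]
Restricting $\nu$ to a finite set $A$ of mass at least $1-\epsilon$ lowers this by at most $\epsilon$. Then only the points $b\in A-\iota(Q)$ contribute. They lie in finitely many cosets, and each of these contains $(1+o(1))|Q|$ of them as $Q$ grows. For $b\in O$, the maximum over $w$ is at most $\nu_r(b_O)$. Letting $Q$ grow and then $\epsilon\to0$ proves 3).
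\end{proof}

For $r=0$, formula (\ref{eq:limit}) is also the limiting detection rate of the MLE that knows $p$, $q$ and $t$ and breaks ties in a translation-covariant way. For fixed $t$, this MLE is a Bayes rule for the uniform prior on $Q$, except when the source is within $2t$ of the boundary. Its detection rate is therefore $\delta_0(t)$. So the full likelihood has no asymptotic advantage over the estimator of Step~3. That estimator uses the law $\nu$, and we do not claim that the Jordan infection center itself attains (\ref{eq:limit}).

\section{Conclusion}
On the square grid, the origin of a surviving SIR epidemic leaves a lasting mark on the snapshots only through chains of infection that advance one hop in every slot. Below the oriented percolation threshold, such chains die out and the source is forgotten. Above it, they fix four lags. The infection eccentricity records these lags, and the rest of the snapshot adds nothing in the limit. The condition $q>\qo$ is the grid analogue of the condition $gq>1$ of \cite{ZY}, and here it is the threshold for all estimators. The critical case $q=\qo$ and the corresponding classification in higher dimensions are left open.

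\appendices
\section{Notation Table}
\noindent\begin{tabularx}{\columnwidth}{c|X}
\hline
$q,\ p$ & infection and recovery probabilities\\ \hline
$q_c(p),\ \qo$ & epidemic and oriented percolation thresholds\\ \hline
$\xi,\ \omega$ & environment and edge weights\\ \hline
$a,\ T_a$ & a seeding and its infection times\\ \hline
$\I_t,\ \tilde e_t$ & snapshot and infection eccentricity\\ \hline
$\Lambda(t),\ \Lambda$ & signature and its final value\\ \hline
$\ell(x),\ u(x)$ & level and position of $x$\\ \hline
$\alpha,\ \beta$ & oriented edge speed, and $(1+\alpha)/2$\\ \hline
$D$ & nodes infected later under $a'$ than under $a$\\ \hline
$\mu$ & limiting norm of the infection times\\ \hline
$\delta_r(t)$ & best probability of an error of at most $r$\\ \hline
$\nu$ & law of the four lags, given survival\\ \hline
\end{tabularx}

\begin{thebibliography}{99}
\bibitem{ZY} K. Zhu and L. Ying, ``Information source detection in the SIR model: A sample path based approach,'' arXiv:1206.5421, 2012.
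\bibitem{SZ} D. Shah and T. Zaman, ``Rumors in a network: Who's the culprit?'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{KL} J. Khim and P.-L. Loh, ``Confidence sets for the source of a diffusion in regular trees,'' arXiv:1510.05461, 2015.
\bibitem{LTL} W. Luo, W. P. Tay, and M. Leng, ``On the universality of Jordan centers for estimating infection sources in tree networks,'' arXiv:1411.2370, 2014.
\bibitem{PKS} S. Pattathil, N. Karamchandani, and D. Shah, ``Persistence of the Jordan center in random growing trees,'' arXiv:1712.08712, 2017.
\bibitem{ZY2} K. Zhu and L. Ying, ``Source localization in networks: Trees and beyond,'' arXiv:1510.01814, 2015.
\bibitem{DLX} Q. Dawkins, T. Li, and H. Xu, ``Diffusion source identification on networks with statistical confidence,'' arXiv:2106.04800, 2021.
\bibitem{SP} A. Sridhar and H. V. Poor, ``Bayes-optimal methods for finding the source of a cascade,'' arXiv:2001.11942, 2020.
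\bibitem{GKP} R. Goenka, P. Keevash, and T. Przyby{\l}owski, ``Source localisation in simple random walks,'' arXiv:2601.10624, 2026.
\bibitem{CD} J. T. Cox and R. Durrett, ``Limit theorems for the spread of epidemics and forest fires,'' \emph{Stochastic Process. Appl.}, vol. 30, pp. 171--191, 1988.
\bibitem{DL} R. Durrett and T. M. Liggett, ``The shape of the limit set in Richardson's growth model,'' \emph{Ann. Probab.}, vol. 9, 1981.
\bibitem{Mar} R. Marchand, ``Strict inequalities for the time constant in first passage percolation,'' \emph{Ann. Appl. Probab.}, vol. 12, 2002.
\bibitem{Zha} Y. Zhang, ``Shape fluctuations are different in different directions,'' \emph{Ann. Probab.}, vol. 36, pp. 331--362, 2008.
\bibitem{AD} A. Auffinger and M. Damron, ``Differentiability at the edge of the percolation cone and related results in first-passage percolation,'' \emph{Probab. Theory Related Fields}, vol. 156, 2013.
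\bibitem{NP} C. M. Newman and M. S. T. Piza, ``Divergence of shape fluctuations in two dimensions,'' \emph{Ann. Probab.}, vol. 23, pp. 977--1005, 1995.
\bibitem{DEP} B. Dembin, D. Elboim, and R. Peled, ``Coalescence of geodesics and the BKS midpoint problem in planar first-passage percolation,'' \emph{Geom. Funct. Anal.}, vol. 34, 2024.
\bibitem{AEK} G. Amir, D. Elboim, and G. Kozma, ``No coexistence in the two-type Richardson model when one side is stronger than the other,'' arXiv:2611.30382, 2026.
\bibitem{BK} J. van den Berg and H. Kesten, ``Inequalities for the time constant in first-passage percolation,'' \emph{Ann. Appl. Probab.}, vol. 3, 1993.
\bibitem{Kuc} T. Kuczek, ``The central limit theorem for the right edge of supercritical oriented percolation,'' \emph{Ann. Probab.}, vol. 17, 1989.
\bibitem{Gri} G. Grimmett, \emph{Percolation}, 2nd ed. Springer, 1999.
\bibitem{Dur} R. Durrett, ``Oriented percolation in two dimensions,'' \emph{Ann. Probab.}, vol. 12, pp. 999--1040, 1984.
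\bibitem{WZ} X.-Y. Wu and Y. Zhang, ``A geometrical structure for an infinite oriented cluster and its uniqueness,'' \emph{Ann. Probab.}, vol. 36, 2008.
\bibitem{LSS} T. M. Liggett, R. H. Schonmann, and A. M. Stacey, ``Domination by product measures,'' \emph{Ann. Probab.}, vol. 25, 1997.
\bibitem{AP} P. Antal and A. Pisztora, ``On the chemical distance for supercritical Bernoulli percolation,'' \emph{Ann. Probab.}, vol. 24, 1996.
\end{thebibliography}
\end{document}
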